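\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypothesis}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\bE{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cO{\mathcal{O}}
\def\cI{\mathcal{I}}
\def\cB{\mathcal{B}}
\def\cM{\mathcal{M}}
\def\sP{\mathsf{P}}
\def\sG{\mathsf{G}}
\def\Ent{{\rm Ent}}
\def\dd{\,{\rm d}}
\def\ep{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{Detecting and concealing memory\\ in the stochastic heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the compact sets of times at which one trajectory of a semilinear stochastic heat equation reveals that the conductor has memory. We work in dimension at most three, with a convex integrable kernel, a nondegenerate diagonal noise with power-law spectrum, and Lipschitz reaction terms and past histories of suitable spatial regularity. The answer is an integral test on the kernel and the set. If the integral converges, the laws with and without memory are equivalent, and a control of finite mean energy, entering with the noise, turns one exactly into the other. If it diverges, the laws are singular on every open part of the body, whatever square integrable control is applied.
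\end{abstract}

\begin{center}
{\it 2020 MSC:} 60H15, 45D05, 60G30, 93E20.
\end{center}

\section{Introduction}

The aim of this paper is to find out how often one must look at a randomly heated body in order to see that it has memory, and whether a control acting through the same channel as the noise can keep the memory from being seen.

We consider the equation
\begin{equation}\label{eq:main}
\partial_t v=k_0\Delta v+\kappa\int_{-\infty}^t k_1(t-s)\Delta v(s)\dd s+f(t,v)+\sqrt Q\,\big(u(t)+\partial_tW(t)\big)
\end{equation}
in a bounded domain $\cO\subset\R^d$, $d\le3$, with Dirichlet boundary condition and a given history $v(s)=v_0(s)$, $s\le0$. Here $k_0>0$, the kernel $k_1\ge0$ may be singular at the origin, and $u$ is a control. The parameter $\kappa$ takes three values. For $\kappa=1$ we have the model whose optimal control is studied by Confortola and Mastrogiacomo \cite{CM}. For $\kappa=0$ we have Fourier's law, and for $\kappa=-1$ a memory of the opposite sign.

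An observer records a single trajectory on a nonempty open set $\cO_0\subset\cO$, at the times of a nonempty compact set $E\subset(0,T]$. We ask two questions.
\begin{enumerate}
\item[$i.$] When $u=0$, can the observer determine $\kappa$ with certainty?
\item[$ii.$] Can $u$ be chosen so that the record has exactly the law produced, without control, by another value of $\kappa$?
\end{enumerate}
Put $\varrho(t)={\rm dist}(t,E)$ and
\begin{equation}\label{eq:I}
\cI(E)=\int_0^T\!\!\int_0^T\frac{k_1\big(|t-s|+\varrho(s)+\varrho(t)\big)^2}{\big(\varrho(s)+\varrho(t)\big)^{d/2}}\dd s\dd t,
\end{equation}
with $\cI(E)=\infty$ if $E$ has positive measure. We assume that $k_1$ is convex and integrable, that $Q$ is diagonal and comparable to a power of $-\Delta$, and that $f$ and $v_0$ have the regularity stated in Section \ref{sec:ass}. We prove that the answer to $i$ is yes if and only if $\cI(E)=\infty$ (Theorem \ref{thm:dich}), and that the answer to $ii$ is yes if and only if $\cI(E)<\infty$ (Theorem \ref{thm:control}). The answers do not depend on $\cO_0$, $f$, $v_0$ or the exponent of the noise.

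Take for instance the kernel $k_1(t)=e^{-\delta t}t^{-\gamma}$, $\delta>0$, $0\le\gamma<1$, of \cite{CM}. One snapshot reveals the memory exactly when $\gamma\ge1-d/4$, and finitely many do no better. An Ahlfors regular set of dimension $D\in(0,1)$ reveals it exactly when $D+\max(D,2\gamma)\ge2-d/2$. In general the dimension does not decide: a convergent sequence of times can succeed where a Cantor set of larger box dimension fails.

The closest earlier results concern equations without memory. Huebner and Rozovskii \cite{HR} determine which coefficients of a linear parabolic equation can be identified from its Fourier modes observed on a whole time interval. Hildebrandt and Trabs \cite[Proposition 2.3]{HT} characterize equivalence of laws for a linear equation in one dimension, observed on a time interval, at one time, or at one point. Fixed-time laws of nonlinear equations are compared with Gaussian ones by Mattingly and Suidan \cite{MS} and by Hairer, Kusuoka and Nagoji \cite{HKN}. For equations with memory, Glatt-Holtz, Martinez and Nguyen \cite{GMN} study the short memory limit of the long time statistics, and Avdonin, Ivanov and Wang \cite{AIW} recover the kernel of a deterministic equation from boundary data. We know of no earlier criterion for equivalence of the laws with and without memory, even at one time, and of none for a parabolic equation observed on a general set of times.

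The Gaussian part of our argument uses the Feldman--H\'ajek theorem and a quadratic statistic. The work lies in estimating the covariance uniformly over all configurations of times. To remove the reaction term we borrow an idea from \cite{MS}: Girsanov's theorem is applied to an auxiliary process that agrees with the solution only when it is observed. There this is done for one time, by a time shift. Here it is done for all times of $E$ at once, by a cutoff that depends on the frequency. The concealing control is F\"ollmer's drift \cite{Fo}.

The paper is organized as follows. After a short motivation, Section \ref{sec:ass} lists the assumptions. In Section \ref{sec:ref} we write the equation in mild form and turn \eqref{eq:I} into a series. Section \ref{sec:conv} settles the problem for the stochastic convolution. Section \ref{sec:dich} contains the first main result and the examples, and Section \ref{sec:control} the synthesis of the control.

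\subsection{Motivation}
Equation \eqref{eq:main} is the balance of energy for the heat flux
\[
-k_0\nabla v(t)-\kappa\int_0^\infty k_1(s)\nabla v(t-s)\dd s .
\]
As pointed out in \cite{CM}, the literature does not agree on the sign. The equilibrium conductivity exceeds $k_0$ for Nunziato \cite{Nu}, and is smaller than $k_0$ for Cl\'ement and Nohel \cite{CN}. Question $i$ asks which records of the fluctuations could decide among these two laws and Fourier's.

The form of the answer can be guessed as follows. A mode with eigenvalue $1/\ep$ decorrelates in a time of order $\ep$, so it is enough to sample it on an $\ep$-net of $E$. Memory changes its normalized covariance at nearby times $s,t$ by about $\int_{|t-s|}^{|t-s|+\ep}k_1$, and there are about $\ep^{-d/2}$ such modes. Summing the squares of these changes over pairs of times, modes and dyadic scales gives a series that converges together with \eqref{eq:I}.

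\section{General assumptions}\label{sec:ass}

The domain $\cO\subset\R^d$, $d\in\{1,2,3\}$, is bounded and smooth. Rescaling space and dividing $k_1$ by $k_0$, we take $k_0=1$. Let $H=L^2(\cO)$, with norm $|\cdot|$, and let $A=-\Delta$ with Dirichlet condition. Let $(e_j)$ be an orthonormal basis with $Ae_j=\mu_je_j$. We write $y_j=\la y,e_j\ra$ and $V_\sigma=D(A^{\sigma/2})$, with $|y|_\sigma^2=\sum_j\mu_j^\sigma y_j^2$. By Weyl's law, the blocks $\cB_n=\{j:2^n\le\mu_j<2^{n+1}\}$ satisfy $\#\cB_n\le C2^{nd/2}$.

\begin{hypothesis}\label{hp:k}
The kernel $k_1:(0,\infty)\to[0,\infty)$ is integrable, nonincreasing, convex and not identically zero.
\end{hypothesis}

The $3$-monotone kernels of \cite{CM} satisfy this hypothesis.

\begin{hypothesis}\label{hp:Q}
The process $W=\sum_j\beta_je_j$ is a cylindrical Wiener process. Moreover $Qe_j=\lambda_je_j$, with $c\mu_j^{-\alpha}\le\lambda_j\le C\mu_j^{-\alpha}$ for some $c,C>0$ and some $\alpha\ge0$ such that $\alpha>d/2-1$.
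\end{hypothesis}

We fix a number $\sigma\ge0$ with
\begin{equation}\label{eq:sigma}
\alpha-d/4<\sigma<\alpha+1-d/2 .
\end{equation}

\begin{hypothesis}\label{hp:f}
The function $f:[0,T]\times\R\to\R$ is Borel, and Lipschitz in its second variable uniformly in $t$. It satisfies $|f(t,y(\cdot))|_\sigma\le C(1+|y|_\sigma)$ for $y\in V_\sigma$. The history $v_0:(-\infty,0]\to V_{\sigma+2}$ is deterministic, Borel and bounded.
\end{hypothesis}

\begin{rem}
If $\alpha<1+d/4$ we can take $\sigma\le1$, and then every uniformly Lipschitz $f$ with $f(t,0)=0$ is allowed. Indeed $y\mapsto f(t,y)$ is Lipschitz on $H$ and satisfies $|f(t,y)|_1\le C|y|_1$. It therefore increases the $K$-functional of the couple $(H,V_1)$ by at most a constant factor, and $V_\sigma=(H,V_1)_{\sigma,2}$ for $0<\sigma<1$. This range of $\alpha$ contains space-time white noise for $d=1$, and trace class noises for each $d\le3$. Linear $f$ is allowed for every $\alpha$.
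\end{rem}

These hypotheses are in force throughout. Two models that we compare have the same $k_0$, $k_1$ and $Q$, but each may have its own $f$ and $v_0$. We put $t_0=\min E>0$ and $\ep_n=2^{-n}$. The positive constants $c,C$ may change from line to line. They never depend on the mode or on the scale.

\section{Reformulation of the problem}\label{sec:ref}

\subsection{The scalar resolvent family}

For $\mu>0$ let $s_\mu$ solve $s_\mu'+\mu s_\mu+\kappa\mu\,k_1*s_\mu=0$, $s_\mu(0)=1$. On $[0,T]$ define
\[
p_\mu(t)=\mu e^{-\mu t},\quad \pi_\mu=\mu s_\mu,\quad q_\mu=p_\mu-\pi_\mu,\quad K_\mu=p_\mu*k_1,\quad r_\mu=\kappa k_1*\pi_\mu .
\]
We extend these functions by zero outside $[0,T]$, and $k_1$ by zero to negative times. Identities between them are meant on $[0,T]$. The $L^p$ norm in time is $\|\cdot\|_p$, and an index $j$ stands for $\mu=\mu_j$. Variation of constants gives $q_\mu=\kappa K_\mu*\pi_\mu=p_\mu*r_\mu$. Hence, with $\delta_0$ the Dirac mass,
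\begin{equation}\label{eq:id}
\pi_\mu=p_\mu*(\delta_0-r_\mu),\qquad(\delta_0-r_\mu)*(\delta_0+\kappa K_\mu)=\delta_0 .
\end{equation}

\begin{lem}\label{lem:res}
The following properties hold.
\begin{enumerate}
\item For each $m>0$ there is $\bar\pi_m$, with $\|\bar\pi_m\|_1\le C$, such that $|\pi_\mu|\le\bar\pi_m$ for all $\mu\in[m,2m]$. In particular $\|\pi_\mu\|_1+\|r_\mu\|_1+\|q_\mu\|_1\le C$.
\item $\|\pi_\mu\|_\infty+\|r_\mu\|_\infty\le C\mu$ and $\|s_\mu\|_2^2\le C/\mu$.
\item As $\mu\to\infty$, both $r_\mu$ and $q_\mu$ converge in $L^1(0,T)$ to the solution $r$ of $r+\kappa k_1*r=\kappa k_1$.
\end{enumerate}
\end{lem}

\begin{proof}
Choose $b>0$ with $\int_0^\infty e^{-bt}k_1(t)\dd t\le1/4$. The norm $\int_0^Te^{-bt}|g(t)|\dd t$ is submultiplicative for convolution, and $K_\mu$ has norm at most $1/4$. Thus
\begin{equation}\label{eq:neu}
\pi_\mu=\sum_{l\ge0}(-\kappa K_\mu)^{*l}*p_\mu,\qquad r_\mu=-\sum_{l\ge1}(-\kappa K_\mu)^{*l}.
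\end{equation}
Since $p_\mu\le2p_m$ for $\mu\in[m,2m]$, point 1 holds with $\bar\pi_m=\sum_l(2K_m)^{*l}*2p_m$. Point 2 follows from point 1, from \eqref{eq:id} and from the definition of $r_\mu$. Finally $p_\mu$ is an approximate identity, so $K_\mu\to k_1$ in $L^1(0,T)$. Point 3 then follows from \eqref{eq:neu} and $q_\mu=p_\mu*r_\mu$.
\end{proof}

\subsection{The abstract setting}

The resolvent family $S(t)e_j=s_j(t)e_j$ is bounded on every $V_\sigma$, uniformly on $[0,T]$. The stochastic convolution
\[
z^\kappa(t)=\int_0^tS(t-s)\sqrt Q\dd W(s)
\]
satisfies $\bE|z^\kappa(t)|_\sigma^2\le C\sum_j\mu_j^{\sigma-\alpha-1}<\infty$, by Lemma \ref{lem:res} and \eqref{eq:sigma}.

As in \cite{CM}, we use the weak formulation. An \emph{admissible control system} (a.c.s.) is a filtered probability space carrying a cylindrical Wiener process $W$ and a progressive $H$-valued process $u$, with $\int_0^T|u|^2\dd t<\infty$ a.s. This includes the bounded control terms of \cite{CM}. The \emph{cost} of the a.c.s. is $\frac12\bE\int_0^T|u|^2\dd t$. By Lemma \ref{lem:res},
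\begin{equation}\label{eq:CM}
|(S*\sqrt Qu)(t)|_{1+\alpha}^2\le C\int_0^T|u(s)|^2\dd s .
\end{equation}

A \emph{datum} is a pair $(x,F)$, where $x\in V_{\sigma+2}$ and $F:[0,T]\times H\to H$ is Borel, Lipschitz on $H$ uniformly in $t$, and satisfies $|F(t,y)|_\sigma\le C(1+|y|_\sigma)$. The mild form of \eqref{eq:main} is
\begin{equation}\label{eq:mild}
v=Sx+S*\big(F(\cdot,v)+\sqrt Qu\big)+z^\kappa,
\end{equation}
with the datum $x=v_0(0)$, $F(t,y)=f(t,y)-\kappa\int_0^\infty k_1(t+s)Av_0(-s)\dd s$. For any datum, pathwise Picard iteration gives a unique solution of \eqref{eq:mild}. If the cost is finite, Gronwall's argument applied to the iterates, followed by Fatou's lemma, gives $\sup_t\bE|v(t)|^2_\sigma<\infty$.

We denote by $\sP^{\kappa,u}_E$ the law of $(v(t))_{t\in E}$ on $H^E$ with the product $\sigma$-algebra, and by $\sP^{\kappa,u}_{E,\cO_0}$ its image under restriction to $\cO_0$. We omit $u$ when $u=0$. The corresponding laws of $z^\kappa$ are $\sG^\kappa_E$ and $\sG^\kappa_{E,\cO_0}$. Relative entropy is written $\Ent(\cdot|\cdot)$.

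The solution is a measurable functional of $W+\int_0^\cdot u\dd t$. We can therefore use two standard consequences of Girsanov's theorem and martingale representation; see \cite{Fo,Le}, and \cite{DZ} for these theorems in Hilbert spaces.
\begin{itemize}
\item[(G1)] For every a.c.s., $\sP_E^{\kappa,u}\ll\sP_E^\kappa$, and $\Ent(\sP_E^{\kappa,u}|\sP_E^\kappa)$ is at most the cost.
\item[(G2)] If $\nu\sim\sP_E^\kappa$ and $\Ent(\nu|\sP_E^\kappa)<\infty$, there is an a.c.s. with $\sP_E^{\kappa,u}=\nu$ whose cost equals this entropy.
\end{itemize}
In (G2) one writes the density $({\rm d}\nu/{\rm d}\sP^\kappa_E)(v)$ as the stochastic exponential of $\int\la u,{\rm d}W\ra$, and changes the measure by it.

\subsection{The discrete form of the integral}

For a finite set $\Lambda\subset\R$ and a Borel function $G\ge0$ on $\R$, put
\[
[G]_\Lambda=\sup_{a\in\R}\Big(\sum_{s,t\in\Lambda}G(t-s+a)^2\Big)^{1/2}.
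\]
This quantity is monotone and subadditive in $G$. It is invariant under translations and under the reflection $\check G(t)=G(-t)$. By Minkowski's inequality,
\begin{equation}\label{eq:mink}
[\nu*G]_\Lambda\le\nu(\R)\,[G]_\Lambda\qquad\text{for every finite measure }\nu\ge0 .
\end{equation}
If $U\subset\Lambda+[-\ell,\ell]$, then
\begin{equation}\label{eq:cont}
\iint_{U\times U}G(t-s)^2\dd s\dd t\le4\ell^2[G]^2_\Lambda .
\end{equation}
We call $\Lambda$ \emph{$\ep$-separated} if its points are at least $\ep$ apart, and we define
\[
g_\ep(t)=\int_{|t|}^{|t|+\ep}k_1(s)\dd s,\qquad J_\ep(\Lambda)=\sum_{s,t\in\Lambda}g_\ep(t-s)^2 .
\]

\begin{lem}\label{lem:J}
Let $\Lambda\subset[0,T]$ be $\ep$-separated.
\begin{enumerate}
\item $[g_\ep]_\Lambda=J_\ep(\Lambda)^{1/2}$, and $J_\ep^{1/2}$ is subadditive on disjoint unions.
\item $[K_\mu]_\Lambda\le2(\mu+1/\ep)J_\ep(\Lambda)^{1/2}$ for all $\mu>0$.
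\item $J_\ep(\Lambda)\ge c(\ep\,\#\Lambda)^2$ if $\ep$ is small.
\end{enumerate}
\end{lem}

\begin{proof}
The function $g_\ep^2$ is even and continuous, is convex on $[0,\infty)$, and vanishes at infinity. By P\'olya's criterion it is the Fourier transform of a finite measure $m\ge0$. Hence
\[
\sum_{s,t\in\Lambda}g_\ep(t-s+a)^2=\int e^{ia\xi}\Big|\sum_{t\in\Lambda}e^{it\xi}\Big|^2m({\rm d}\xi),
\]
which gives point 1.

Next, $\mathbf 1_{[0,\ep]}*k_1\le g_\ep(\cdot-\ep)+g_\ep(0)\mathbf 1_{[0,\ep)}$ and $[\mathbf 1_{[0,\ep)}]^2_\Lambda\le\#\Lambda$. So $[\mathbf 1_{[0,\ep]}*k_1]_\Lambda\le2J_\ep(\Lambda)^{1/2}$. Point 2 follows from the inequalities $p_\mu\le\mu\sum_{l\ge0}e^{-\mu\ep l}\mathbf 1_{[l\ep,(l+1)\ep]}$ and $\mu/(1-e^{-\mu\ep})\le\mu+1/\ep$.

For point 3, fix $\tau_0$ with $k_1(2\tau_0)>0$. A fixed fraction of $\Lambda$ lies in one interval of length $\tau_0$. For $s,t$ in this interval and $\ep\le\tau_0$ we have $g_\ep(t-s)\ge\ep k_1(2\tau_0)$.
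\end{proof}

Choose maximal $\ep_n$-separated subsets $\Lambda_n$ of $E$, with $\Lambda_0\subset\Lambda_1\subset\cdots$, and put $J_n=J_{\ep_n}(\Lambda_n)$.

\begin{prop}\label{prop:series}
$\cI(E)<\infty$ if and only if $\sum_{n\ge0}2^{nd/2}J_n<\infty$.
\end{prop}

\begin{proof}
If $E$ has positive measure, the series diverges by Lemma \ref{lem:J}(3). Suppose then that $E$ is null, and write $m=\varrho(s)+\varrho(t)$.

On $\{\ep_n<m\le2\ep_n\}$ the integrand of \eqref{eq:I} is at most $\ep_n^{-2-d/2}g_{\ep_n}(t-s)^2$, and $s,t$ lie within $3\ep_n$ of $\Lambda_n$. By \eqref{eq:cont} this region contributes at most $36\cdot2^{nd/2}J_n$. The integrand is bounded on $\{m>2\}$. So $\cI(E)<\infty$ if the series converges.

Conversely, let $\cI(E)<\infty$, and let $I_n$ be the integral of $k_1(|t-s|+m)^2$ over $\{m\le\ep_n\}\cap[0,T]^2$. Summing a geometric series gives $\sum_n2^{nd/2}I_n\le C\cI(E)$. For $s'<t'$ in $\Lambda_n$, consider the square $(s',s'+\ep_n/2)\times(t'-\ep_n/2,t')$. On it $m\le\ep_n$ and $|t-s|+m\le t'-s'$, so that $k_1(|t-s|+m)\ge g_{\ep_n}(t'-s')/\ep_n$. These squares are disjoint. Hence the off-diagonal part of $J_n$ is at most $8I_n$.

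For the diagonal part let $\ep_n\le t_0$. On the squares $(t'-\ep_n/4,t')^2$, $t'\in\Lambda_n$, we have $|t-s|+m\le\ep_n/2$. Thus $\#\Lambda_n\,\ep_n^2k_1(\ep_n/2)^2\le16I_n$. Since $g_{\ep_n}(0)\le\sum_{l\ge n}\ep_lk_1(\ep_l/2)$ and $\#\Lambda_n$ is nondecreasing,
\[
\big(2^{nd/2}\#\Lambda_n\,g_{\ep_n}(0)^2\big)^{1/2}\le4\sum_{l\ge n}2^{-(l-n)d/4}\big(2^{ld/2}I_l\big)^{1/2}.
\]
The right side is square summable in $n$, by Young's inequality.
\end{proof}

Let $N_n(E)$ be the number of dyadic intervals $[i\ep_n,(i+1)\ep_n)$ that meet $E$, so that $\#\Lambda_n\le N_n(E)\le3\#\Lambda_n$. Put $\theta=1-d/4$. We call a bounded set \emph{thin} if its numbers $N_n$ are $O(2^{n\theta})$.

\begin{lem}\label{lem:thin}
If $\cI(E)<\infty$, then $E$ is thin. If $\cI(E)=\infty$, then $E$ contains a thin compact set $E'$ with $\cI(E')=\infty$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:J}(3), for large $n$,
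\begin{equation}\label{eq:low}
2^{nd/2}J_n\ge c\big(2^{-n\theta}N_n(E)\big)^2 .
\end{equation}
This gives the first claim. For the second we may assume that $E$ is not thin. We use a variant of the intermediate value property of the upper box dimension \cite{FWW}. There are dyadic intervals $L_0\supset L_1\supset\cdots$, with $L_n$ of length $\ep_n$, such that no $E\cap L_n$ is thin. Call a finite set $X$ \emph{good} if $N_n(X\setminus L_n)\le2^{n\theta}$ for all $n\ge0$.

Let $X_0=\emptyset$, and suppose that a good set $X_i$ is given. Since $E\cap L_i$ is not thin, it has a finite subset that is not good. Add the points of this subset to $X_i$ one at a time, and let $X_{i+1}$ be the last good set obtained. Each point raises $N_n(\cdot\setminus L_n)$ by at most one, and does not change it if $n\le i$. Hence $N_n(X_{i+1})>2^{n\theta}-1$ for some $n>i$.

Let $E'$ be the closure of $\bigcup_iX_i$. Then $N_n(E')\le2(2^{n\theta}+1)$ for all $n$, and $N_n(E')>2^{n\theta}-1$ infinitely often. So $E'$ is thin, and $\cI(E')=\infty$ by \eqref{eq:low} and Proposition \ref{prop:series}.
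\end{proof}

\section{The stochastic convolution}\label{sec:conv}

Let $R_j$ be convolution with $r_j$ on $L^2(0,T)$, and let $\phi_{j,t}=\mu_j^{-1}p_j(t-\cdot)$. By \eqref{eq:id} and Lemma \ref{lem:res}, the operators $I-R_j$ and their inverses are bounded uniformly in $j$, and
\begin{equation}\label{eq:z}
z^\kappa_j(t)=\sqrt{\lambda_j}\int_0^T(I-R_j)^*\phi_{j,t}\dd\beta_j .
\end{equation}

\subsection{The convergent case}

Here and in Section \ref{sec:dich} we use the Lipschitz cutoffs
\[
\chi_j(t)=\big(1-\varrho(t)\max\{\mu_j,1/t_0\}\big)_+ .
\]
They satisfy $\chi_j=1$ on $E$, $\chi_j(0)=0$, and, almost everywhere,
\begin{equation}\label{eq:chi}
\chi_j+\mu_j^{-1}|\chi_j'|\le C\,\mathbf 1_{\{\varrho\le\ep_n\}}\qquad(j\in\cB_n).
\end{equation}

\begin{prop}\label{prop:equiv}
If $\cI(E)<\infty$, the three measures $\sG_E^\kappa$ are equivalent. A probability measure with finite entropy relative to one of them has finite entropy relative to all.
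\end{prop}

\begin{proof}
We compare $\kappa=\pm1$ with $\kappa=0$, using the Feldman--H\'ajek theorem \cite{DZ} in the following form. Let the vectors $\phi_a$ span a dense subspace of a Hilbert space $\cM$. Two centred Gaussian families with covariances $\la\phi_a,\phi_b\ra$ and $\la(I+X)\phi_a,\phi_b\ra$ have equivalent laws if $X$ is Hilbert--Schmidt and $I+X$ has a bounded inverse.

Let $\cM_j\subset L^2(0,T)$ be the closed span of $\{\phi_{j,t}:t\in E\}$, and let $P_j$ be the orthogonal projection onto it. By \eqref{eq:z} we take $\cM=\bigoplus\cM_j$ and
\[
X=\bigoplus_jP_jX_jP_j,\qquad X_j=(I-R_j)(I-R_j)^*-I .
\]
Then $I+X$ is bounded and bounded below. Each $X_j$ has a bounded kernel, dominated by $G_j(t-s)$, where $G_j=|r_j|+|\check r_j|+|r_j|*|\check r_j|$. By \eqref{eq:id}, $|r_j|\le(\delta_0+|r_j|)*K_j$. So \eqref{eq:mink} and Lemma \ref{lem:J}(2) give
\[
[G_j]_{\Lambda_n}\le C\ep_n^{-1}J_n^{1/2}\qquad(j\in\cB_n,\ n\ge0).
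\]

Define $\Pi_jg=\chi_jg+\mu_j^{-1}\chi_j'\,(p_j*g)$. Then $p_j*\Pi_jg=\chi_j\,(p_j*g)$, because both sides vanish at $0$ and solve $y'+\mu_jy=\mu_j\Pi_jg$. Evaluating at the times of $E$, we get $P_j\Pi_j=P_j$. By \eqref{eq:chi}, the kernel of $\Pi_jX_j\Pi_j^*$ is dominated by
\[
C\,\mathbf 1_{\{\varrho(s)\le\ep_n,\ \varrho(t)\le\ep_n\}}\big((\delta_0+p_j)*(\delta_0+\check p_j)*G_j\big)(t-s).
\]
Now \eqref{eq:mink} and \eqref{eq:cont}, with $\ell=2\ep_n$, yield
\[
\|P_jX_jP_j\|_{HS}^2\le\|\Pi_jX_j\Pi_j^*\|^2_{HS}\le CJ_n .
\]
Only finitely many $\mu_j$ are smaller than $1$. So $X$ is Hilbert--Schmidt by Proposition \ref{prop:series}, and the laws are equivalent.

Let $x_i$ be the eigenvalues of $X$. Then
\[
L:=\log\frac{{\rm d}\sG_E^\kappa}{{\rm d}\sG_E^0}=\frac12\sum_i\Big(\frac{x_i}{1+x_i}\,\xi_i^2-\log(1+x_i)\Big),
\]
where the $\xi_i$ are independent centred Gaussians, of variance $1$ under $\sG^0_E$ and $1+x_i$ under $\sG_E^\kappa$. We have $\sum x_i^2<\infty$ and $\inf(1+x_i)>0$, so $e^{c|L|}$ is integrable under both measures for small $c$. Let $\sG$ be either of them. The entropy inequality
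\[
c\int|L|\dd\nu\le\Ent(\nu|\sG)+\log\int e^{c|L|}\dd\sG
\]
shows that $L\in L^1(\nu)$ whenever $\Ent(\nu|\sG)<\infty$. The two entropies differ by $\int L\dd\nu$, and the last claim follows.
\end{proof}

\subsection{The effect of memory on the covariance}

We have $\bE z_j^0(s)z_j^0(t)-\bE z^\kappa_j(s)z^\kappa_j(t)=\lambda_j\mu_j^{-2}\Gamma_{\mu_j}(s,t)$. Here $\Gamma_\mu$ is symmetric and, for $h\ge0$,
\[
\Gamma_\mu(s,s+h)=\int_0^s\big(q_\mu(y+h)p_\mu(y)+p_\mu(y+h)q_\mu(y)-q_\mu(y+h)q_\mu(y)\big)\dd y .
\]
When $k_1$ is bounded, the term quadratic in $q_\mu$ has the same order as the other two, and for $\kappa=1$ it competes with them. The convexity of $k_1$ excludes a cancellation.

\begin{lem}\label{lem:cov}
Let $\kappa=\pm1$. There are $c,C,\tau>0$ with the following property. Let $\ep\le\tau$, let $\Lambda\subset[t_0,T]$ be $\ep$-separated and of diameter at most $\tau$, and put
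\[
\Theta_\mu=\ep\sum_{s,t\in\Lambda}g_\ep(t-s)\Gamma_\mu(s,t),\qquad J=J_\ep(\Lambda).
\]
Then $|\Theta_\mu|\le C(1+\ep\mu)J$ for all $\mu>0$, and $\kappa\Theta_\mu\ge cJ$ if $1\le\ep\mu\le2$.
\end{lem}

\begin{proof}
We drop the index $\mu$ from $p,q,\pi,K,\Gamma,\Theta$. For $a,b\ge0$ put $a\diamond b=a*\check b+\check a*b$. This function is even, and $[a\diamond b]_\Lambda\le2[a]_\Lambda\|b\|_1$. We have
\[
|\Gamma(s,t)|\le\big(|q|\diamond(p+|q|)\big)(t-s),\qquad|q|\le|\pi|*K .
\]
The upper bound now follows from Lemma \ref{lem:J}(2) and the Cauchy--Schwarz inequality.

From now on $1\le\ep\mu\le2$ and $3\tau\le t_0$. Let
\begin{gather*}
q^0(t)=(p*K)(t)=\int_0^t\mu^2(t-x)e^{-\mu(t-x)}k_1(x)\dd x,\\
\Gamma^0(s,s+h)=\int_0^s\big(q^0(y+h)p(y)+p(y+h)q^0(y)\big)\dd y .
\end{gather*}
Keeping only the first term, with $y\in[2\ep,3\ep]$ and $x\in[h,h+\ep]$, we obtain
\begin{equation}\label{eq:G0}
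\ep\,\Gamma^0(s,s+h)\ge c_0\,g_\ep(h),\qquad c_0=e^{-12}.
\end{equation}
If $\kappa=-1$, then $\pi\ge p+q^0$ by \eqref{eq:neu}. Hence $-\Gamma\ge\Gamma^0$, and we are done. If $\kappa=1$, then $|q-q^0|\le|\pi|*K*K$, and we distinguish two cases.

\emph{Case $k_1(0+)=\infty$.} For $M>0$ let $a=p*(k_1-M)_+$ and $\eta=\|(k_1-M)_+\|_1$. Then $K\le a+M$ and $\|a\|_1\le\eta$. Therefore
\[
|q-q^0|\le|\pi|*a*K+CM,\qquad|q|\le|\pi|*a+CM .
\]
It follows that $|\Gamma-\Gamma^0|(s,s+h)\le G(h)+CM$, where
\[
G=(|\pi|*a*K)\diamond p+|q|\diamond(|\pi|*a),\qquad[G]_\Lambda\le C\eta\,\ep^{-1}J^{1/2}.
\]
For $s,t\in\Lambda$ we have $\ep\le g_\ep(t-s)/k_1(2\tau)$. With \eqref{eq:G0} this gives
\[
\Theta\ge\big(c_0-C\eta-CM/k_1(2\tau)\big)J,
\]
where $C$ does not depend on $M$ or $\tau$. Choose first $M$ large, and then $\tau$ small.

\emph{Case $k_*:=k_1(0+)<\infty$.} Set $k_1(0)=k_*$. Let $r$ be the limit in Lemma \ref{lem:res}(3), which is now bounded, and let $\nu=\delta_0-r(t)\dd t$ on $[0,T]$. Since $k_1-k_1*r=r$,
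\[
c_*:=\frac12\iint k_1(|t-s|)\,\nu({\rm d}s)\,\nu({\rm d}t)=\frac{k_*}2-\int_0^Tr(t)^2\dd t .
\]
The Fourier transform of $k_1(|\cdot|)$ is continuous, nonnegative by P\'olya's criterion, and not identically zero. That of $\nu$ is a nonzero entire function. Hence $c_*>0$.

Below, $o(1)$ refers to $\tau\to0$, uniformly in $\mu\ge1/\tau$, $h\le\tau$ and $s\ge t_0$. The functions $q$ are uniformly bounded, so they converge to $r$ in $L^2(0,T)$. Also $|q-q^0|(t)\le Ct$. Thus
\[
\Gamma\ge\Gamma^0-C(h+2/\mu)-\|q\|_2^2\ge\Gamma^0-\int_0^Tr^2\dd t-o(1).
\]
Moreover $q^0(t)\ge k_1(t)\Phi(\mu t)$, where $\Phi(x)=1-(1+x)e^{-x}$, and for $x\ge0$
\[
\int_0^\infty\big(\Phi(y+x)e^{-y}+e^{-y-x}\Phi(y)\big)\dd y=1-\tfrac12(1+x)e^{-x}\ge\tfrac12 .
\]
Restricting the integral that defines $\Gamma^0$ to $y\le\sqrt\tau\le t_0$, we get
\[
\Gamma^0\ge k_1(\tau+\sqrt\tau)\big(\tfrac12-2e^{-1/\sqrt\tau}\big)=k_*/2-o(1).
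\]
So $\Gamma\ge c_*/2$ on $\Lambda\times\Lambda$ when $\tau$ is small. Since $\ep\ge g_\ep/k_*$, we conclude that $\Theta\ge c_*J/(2k_*)$.
\end{proof}

\subsection{The divergent case}

\begin{prop}\label{prop:sing}
If $\cI(E)=\infty$, the three measures $\sG^\kappa_{E,\cO_0}$ are pairwise singular.
\end{prop}

\begin{proof}
\emph{The statistic.} Take $\tau$ as in Lemma \ref{lem:cov}, valid for both signs. By Lemma \ref{lem:J}(1) there are sets $\Lambda_n'\subset\Lambda_n$, of diameter at most $\tau$, with $J_n':=J_{\ep_n}(\Lambda_n')\ge cJ_n$. By Proposition \ref{prop:series}, for any $n_0$,
\[
\Sigma_N:=\sum_{n=n_0}^N2^{nd/2}J_n'\longrightarrow\infty .
\]
Let $w(x)=\min(x,1/x)$. Since $\#\cB_l\le C2^{ld/2}$ and $d<4$,
\begin{equation}\label{eq:w}
\sum_jw(\ep_n\mu_j)^2\le C2^{nd/2},\qquad\sum_nw(\ep_n\mu_j)^2\le C .
\end{equation}

Fix an integer $M\ge\alpha+3$. Take a smooth even real function, supported in $\{1\le\xi^2\le2\}$ and equal to $\xi^{-2M}$ on $\{5/4\le\xi^2\le7/4\}$. Approximate it in the Schwartz topology by an even real $\varphi$ with compactly supported Fourier transform, and set $\psi(\xi^2)=\xi^{2M}\varphi(\xi)$. For any given $\eta>0$ we can arrange that
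\[
\psi\ge\tfrac12\ \text{ on }[\tfrac54,\tfrac74],\qquad|\psi|\le\eta\,w^M\ \text{ outside }[1,2],\qquad|\psi|\le Cw^M .
\]
Let $B$ be a ball with $\bar B\subset\cO_0$. For $y\in H^E$ put
\[
Y_n(y)=\ep_n^{-1-\alpha}\sum_{s,t\in\Lambda_n'}g_{\ep_n}(t-s)\,\big\la\mathbf 1_B\,\psi(\ep_nA)y(s),\psi(\ep_nA)y(t)\big\ra .
\]
As in \cite{CGT}, $\psi(\ep_nA)$ is a superposition of the wave operators $\cos(t\sqrt A)$ with $|t|\le C\sqrt{\ep_n}$. By finite speed of propagation, for large $n$ the statistic $Y_n$ depends only on the restriction of $y$ to $\cO_0$.

\emph{The mean.} Let $b_{ij}=\int_Be_ie_j$ and $x_j=\ep_n\mu_j$, and write $\bE^\kappa$ for expectation under $\sG_E^\kappa$. With $\Theta_\mu$ computed for $\ep_n$ and $\Lambda'_n$,
\[
\bE^0Y_n-\bE^\kappa Y_n=\sum_j\psi(x_j)^2\,x_j^{-2-\alpha}\,\lambda_j\mu_j^\alpha\,b_{jj}\,\Theta_{\mu_j}.
\]
The local Weyl law \cite{Ca} states that $\sum_{\mu_j\le\mu}b_{jj}\sim c_d|B|\mu^{d/2}$, with $c_d>0$. Multiply the identity above by $\kappa=\pm1$ and apply Lemma \ref{lem:cov}. For large $n$, the terms with $x_j\in[1,2]$ contribute at least $c2^{nd/2}J_n'$. By \eqref{eq:w}, the others contribute at most $C\eta^22^{nd/2}J_n'$ in absolute value. These two constants do not depend on $\eta$. Fix $\eta$ small and then $n_0$ large, and let $Y=\sum_{n=n_0}^NY_n$. Then
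\begin{equation}\label{eq:mean}
\kappa\,(\bE^0Y-\bE^\kappa Y)\ge c\,\Sigma_N\qquad(\kappa=\pm1).
\end{equation}

\emph{The variance.} Fix any of the three values of $\kappa$. Define $T_{j,n}:\ell^2(\Lambda_n')\to L^2(0,T)$ by
\[
T_{j,n}a=\ep_n^{-(1+\alpha)/2}\psi(x_j)\sqrt{\lambda_j}\sum_{t\in\Lambda'_n}a_t\,(I-R_j)^*\phi_{j,t}.
\]
Since $0\le\la\phi_{j,s},\phi_{j,t}\ra\le e^{-\mu_j|t-s|}/(2\mu_j)$, Schur's test gives
\[
\|T_{j,n}\|^2\le C\psi(x_j)^2x_j^{-1-\alpha}(1+1/x_j)\le Cw(\ep_n\mu_j)^2 .
\]
Let $\mathsf g_n$ be the matrix $(g_{\ep_n}(t-s))_{s,t\in\Lambda_n'}$, so that $\|\mathsf g_n\|^2_{HS}=J_n'$. By \eqref{eq:z}, $Y(z^\kappa)-\bE^\kappa Y$ is a double Wiener integral, whose kernel has the blocks $b_{ij}\sum_nT_{i,n}\mathsf g_nT_{j,n}^*$. Using the Cauchy--Schwarz inequality in $n$, then \eqref{eq:w} and $\sum_ib_{ij}^2\le1$, we find
\begin{align*}
{\rm Var}^\kappa\,Y&\le C\sum_{i,j}b_{ij}^2\Big(\sum_{n=n_0}^Nw(\ep_n\mu_i)\,w(\ep_n\mu_j)\,(J_n')^{1/2}\Big)^2\\
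&\le C\sum_{n=n_0}^NJ_n'\sum_jw(\ep_n\mu_j)^2\le C\,\Sigma_N .
\end{align*}
By \eqref{eq:mean} the three means are at least $c\Sigma_N$ apart. By Chebyshev's inequality, a threshold test on $Y$ separates any two of the laws with error probabilities at most $C/\Sigma_N$. Letting $N\to\infty$ proves singularity.
\end{proof}

\section{Equivalence and singularity}\label{sec:dich}

We return to the semilinear equation. In general $f(t,v)$ does not lie in the range of $\sqrt Q$, so Girsanov's theorem does not apply directly. On a thin set of times, however, a control can compensate any change of datum.

\begin{lem}\label{lem:remove}
Let $E$ be thin and fix $\kappa$. Let $v$ solve \eqref{eq:mild} with datum $(x,F)$ and a control $u$ of finite cost. For any other datum $(\tilde x,\tilde F)$ there is a control $\tilde u$ of finite cost, on the same space and with the same $W$, whose solution satisfies $\tilde v(t)=v(t)$ a.s. for every $t\in E$.
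\end{lem}

\begin{proof}
Let $\chi(t)e_j=\chi_j(t)e_j$, and define $\tilde v$ by the equation
\[
\tilde v=\chi v+(I-\chi)y,\qquad y=S\tilde x+S*\big(\tilde F(\cdot,\tilde v)+\sqrt Qu\big)+z^\kappa .
\]
Both $\chi(t)$ and $I-\chi(t)$ are contractions on $H$ and on $V_\sigma$. So this equation is solved in the same way as \eqref{eq:mild}. Its solution is progressive, satisfies $\sup_t\bE|\tilde v(t)|_\sigma^2<\infty$, and equals $v$ on $E$.

Put $\xi=x-\tilde x$, $G=F(\cdot,v)-\tilde F(\cdot,\tilde v)$ and $\zeta=v-y=S\xi+S*G$. Then $\tilde v=y+\chi\zeta$, and it remains to produce $\chi\zeta$ by a control. Each $\zeta_j$ is absolutely continuous, and
\[
\mu_j\zeta_j=\pi_j\xi_j+\pi_j*G_j,\qquad\zeta_j'+\mu_j\zeta_j=G_j-r_j\xi_j-r_j*G_j .
\]
Let $h_j=(\chi_j\zeta_j)'+\mu_j\chi_j\zeta_j$. By \eqref{eq:chi} and Lemma \ref{lem:res}, for $j\in\cB_n$,
\[
|h_j|\le C\,\mathbf 1_{\{\varrho\le\ep_n\}}\big(\mu_j|\xi_j|+\nu_n*|G_j|\big),\qquad\nu_n=\delta_0+\bar\pi_{2^n}+k_1*\bar\pi_{2^n}.
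\]
The measures $\nu_n$ have bounded mass, $\xi\in V_{\sigma+2}$, and $\sup_t\bE|G(t)|_\sigma^2<\infty$. Minkowski's inequality therefore gives
\[
\sum_{j\in\cB_n}\bE\,h_j(t)^2\le C2^{-n\sigma}\,\mathbf 1_{\{\varrho(t)\le\ep_n\}}.
\]
Since $E$ is thin, $\{\varrho\le\ep_n\}\cap[0,T]$ has measure at most $C2^{-nd/4}$. By \eqref{eq:sigma},
\[
\sum_j\lambda_j^{-1}\bE\|h_j\|_2^2\le C\sum_{n:\,\cB_n\ne\emptyset}2^{n(\alpha-\sigma-d/4)}<\infty .
\]
Finally $\chi_j(0)=0$, so \eqref{eq:id} gives $\chi_j\zeta_j=\mu_j^{-1}p_j*h_j=s_j*(h_j+\kappa K_j*h_j)$. The required control is $\tilde u_j=u_j+\lambda_j^{-1/2}(h_j+\kappa K_j*h_j)$.
\end{proof}

Apply the lemma with $u=0$ to the data $(x,F)$ and $(0,0)$, in both orders. By (G1) we obtain
\begin{equation}\label{eq:thin}
\sP_E^\kappa\sim\sG_E^\kappa\quad\text{and}\quad\Ent(\sP_E^\kappa|\sG_E^\kappa)<\infty\qquad\text{for thin }E .
\end{equation}
We can now prove the first main result.

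\begin{thm}\label{thm:dich}
Assume Hypotheses \ref{hp:k}--\ref{hp:f}, with $d\le3$. Let $\kappa\ne\kappa'$ belong to $\{-1,0,1\}$. Let $E\subset(0,T]$ be compact and $\cO_0\subset\cO$ be open, both nonempty. Then $\sP^\kappa_{E,\cO_0}$ and $\sP^{\kappa'}_{E,\cO_0}$ are equivalent if $\cI(E)<\infty$, and mutually singular if $\cI(E)=\infty$.
\end{thm}

\begin{proof}
If $\cI(E)<\infty$, then $E$ is thin by Lemma \ref{lem:thin}. By \eqref{eq:thin} and Proposition \ref{prop:equiv}, $\sP^\kappa_E\sim\sG_E^\kappa\sim\sG_E^{\kappa'}\sim\sP_E^{\kappa'}$. Equivalence is preserved by restriction to $\cO_0$.

If $\cI(E)=\infty$, take the thin set $E'\subset E$ of Lemma \ref{lem:thin}. By \eqref{eq:thin} and Proposition \ref{prop:sing}, both applied to $E'$, we have $\sP^\kappa_{E',\cO_0}\perp\sP^{\kappa'}_{E',\cO_0}$. These are marginals of the two laws in the statement, which are therefore singular.
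\end{proof}

The integral test is easy to apply. Recall that $E$ is Ahlfors regular of dimension $D$ if it carries a measure giving mass comparable to $\ell^D$ to each interval of length $\ell\le1$ centred in $E$.

\begin{cor}
In Theorem \ref{thm:dich}, the laws are equivalent under the following conditions, and singular otherwise.
\begin{enumerate}
\item For finite $E$: $\int_0^1k_1(t)^2\,t^{1-d/2}\dd t<\infty$.
\item For bounded $k_1$: $\sum_n2^{-n(2-d/2)}N_n(E)^2<\infty$.
\item For $k_1(t)=e^{-\delta t}t^{-\gamma}$, with $\delta>0$ and $0\le\gamma<1$, and $E$ Ahlfors regular of dimension $D\in(0,1)$: $D+\max(D,2\gamma)<2-d/2$.
\item For the same kernel with $\gamma<1/2$, and $E=\{T\}\cup\{T-i^{-b}:i\ge i_0\}$, $b>0$, which has box dimension $D=1/(1+b)$: $(1-D)(1-\gamma)>d/4$.
\end{enumerate}
\end{cor}

\begin{proof}
We use Proposition \ref{prop:series}. For finite $E$ we have $J_n\asymp g_{\ep_n}(0)^2$, so we may take $E=\{T\}$. Then $\cI(E)\asymp\int_0^Tk_1(2t)^2t^{1-d/2}\dd t$. For bounded $k_1$, Lemma \ref{lem:J}(3) gives $J_n\asymp(\ep_nN_n(E))^2$.

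In the last two cases $g_\ep(h)\asymp\ep(|h|+\ep)^{-\gamma}$ for $|h|\le T$. In case 3, for $0\le l\le n$, each point of $\Lambda_n$ has $\asymp2^{lD}$ points of $\Lambda_n$ within distance $2^l\ep_n$. Hence
\[
J_n\asymp\ep_n^{2-2\gamma-D}\sum_{l=0}^n2^{l(D-2\gamma)} .
\]
In case 4, $N:=\#\Lambda_n\asymp\ep_n^{-D}$. Separation gives $J_n\le CN\ep_n^2\sum_{i=1}^N(i\ep_n)^{-2\gamma}\le C(N\ep_n)^{2-2\gamma}$. The reverse bound holds because a fixed fraction of $\Lambda_n$ lies within $CN\ep_n$ of $T$.
\end{proof}

\begin{rem}
Let $d=1$ and $\gamma=3/8$. The times $T-i^{-2/3}$, of box dimension $0.6$, reveal the memory. A middle-third Cantor set, of dimension $\log2/\log3>0.63$, does not.
\end{rem}

\section{Synthesis of the concealing control}\label{sec:control}

We say that an a.c.s. for the model $\kappa$ \emph{imitates} the model $\kappa'$ on $E$ if $\sP_E^{\kappa,u}=\sP_E^{\kappa'}$. For $\kappa=1$ and $\kappa'=0$ this means that, at the times of $E$, the controlled conductor with memory has exactly the statistics of a Fourier conductor.

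\begin{thm}\label{thm:control}
Under the assumptions of Theorem \ref{thm:dich}, the following are equivalent:
\begin{enumerate}
\item $\cI(E)<\infty$;
\item some a.c.s. of finite cost for the model $\kappa$ imitates the model $\kappa'$ on $E$;
\item for some a.c.s., the laws $\sP^{\kappa,u}_{E,\cO_0}$ and $\sP^{\kappa'}_{E,\cO_0}$ are not mutually singular.
\end{enumerate}
In this case the least cost of imitation is attained, and it equals $\Ent(\sP_E^{\kappa'}|\sP_E^\kappa)$.
\end{thm}

\begin{proof}
Clearly 2 implies 3. By (G1) and Theorem \ref{thm:dich}, 3 implies 1.

Assume 1, so that $E$ is thin, and let $\nu=\sP_E^{\kappa'}$. By \eqref{eq:thin}, $\nu$ is equivalent to $\sG_E^{\kappa'}$ and has finite entropy relative to it. By Proposition \ref{prop:equiv} the same holds relative to $\sG_E^\kappa$. Now (G2), for the datum $(0,0)$, gives an a.c.s. of finite cost under which $z^\kappa+S*\sqrt Qu$ has law $\nu$ on $E$. Lemma \ref{lem:remove} converts it into an a.c.s. of finite cost for the true datum, with the same values on $E$. This proves 2.

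By (G1), every imitating a.c.s. costs at least $\Ent(\nu|\sP_E^\kappa)$, so this entropy is finite. Since $\nu\sim\sP_E^\kappa$, the bound is attained by (G2).
\end{proof}

The controls obtained here are square integrable; we do not claim that they are bounded, as the control terms of \cite{CM} are. We close by showing that, in dimensions two and three, the imitation can only be in law.

\begin{prop}
Assume Hypotheses \ref{hp:k}--\ref{hp:f}, with $d\in\{2,3\}$, and let $\kappa\ne\kappa'$ and $t\in(0,T]$. Let $v$ be the solution of the model $\kappa$ for any a.c.s. Let $\tilde v$ be the uncontrolled solution of the model $\kappa'$ driven by the same $W$. Then $v(t)\ne\tilde v(t)$ almost surely.
\end{prop}

\begin{proof}
By stopping the control, we may assume that its cost is finite. Lemma \ref{lem:remove}, with $E=\{t\}$ and the datum $(0,0)$, together with \eqref{eq:CM}, shows that $v(t)-z^\kappa(t)$ and $\tilde v(t)-z^{\kappa'}(t)$ belong to $V_{1+\alpha}$.

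The components of $z^\kappa(t)-z^{\kappa'}(t)$ are independent centred Gaussians, with variances $\lambda_j\mu_j^{-2}\int_0^t(q_j^\kappa-q_j^{\kappa'})^2\dd s$. The limits $r^\kappa$ and $r^{\kappa'}$ of Lemma \ref{lem:res}(3) differ on $(0,t)$, because $\delta_0-r^\kappa$ is the convolution inverse of $\delta_0+\kappa k_1$. So these variances are at least $c\mu_j^{-2-\alpha}$ for large $j$. For $d\ge2$ we have $\sum_j\mu_j^{-1}=\infty$. Hence $z^\kappa(t)-z^{\kappa'}(t)\notin V_{1+\alpha}$ almost surely, and the claim follows.
\end{proof}

\end{document}
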